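# STANDARD LP ROUNDING, DERANDOMIZED IN RANDOM ORDER, IS A $\frac34$-APPROXIMATION ALGORITHM FOR MAX SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest MAX SAT algorithm of Goemans and Williamson solves a linear program, reads the solution as a vector of probabilities, and applies the method of conditional probabilities. Its known guarantee, $1-1/e=0.632\ldots$, is inherited from randomized rounding. We determine its actual performance. If the variables are fixed in an arbitrary order, the worst-case ratio is exactly $\rho/(1+\rho)=0.7069\ldots$, where $\rho=\min_{0\le a\le1}(ae^a+e^{1-a})$. If they are fixed in uniformly random order, the expected weight is at least $\frac34$ of the value of the linear program, which is best possible. Thus the ratio $\frac34$ can be reached without changing the rounding probabilities and without running a second algorithm. An order achieving $\frac34$ can also be computed deterministically in polynomial time.

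**Key words.** maximum satisfiability, method of conditional probabilities, randomized rounding, random order, worst-case analysis

**AMS subject classifications.** 68W25, 68W20, 90C27

## 1. Introduction

In MAX SAT we are given clauses $C_j$ over boolean variables $x_1,\ldots,x_n$, with weights $w_j\ge0$. A clause is a disjunction of literals, and we seek a truth assignment for which the satisfied clauses have the largest total weight. We assume, as we may, that clauses are nonempty and mention no variable twice. A polynomial-time algorithm is an *$\alpha$-approximation algorithm* if the weight it obtains (in expectation, if it is randomized) is always at least $\alpha$ times the optimum.

Yannakakis [13] was the first to reach $\alpha=\frac34$. Goemans and Williamson [8] reached it by rounding a linear programming relaxation. They begin with what we call the *standard algorithm*: make each variable true with the probability given by the relaxation, and remove the randomness by the method of conditional probabilities. For this algorithm they prove a guarantee of $1-1/e$. To obtain $\frac34$, they either combine it with Johnson's algorithm [9] or pass the probabilities through a suitable function. Van Zuylen [12] later gave a deterministic $\frac34$ rounding based on a different decision rule (see also [11]), and there are randomized $\frac34$-approximation algorithms that need no linear program [10, 12, 3]. Semidefinite programming gives larger ratios, namely $0.7968$ [1] and, in a recent preprint, $\frac56$ [6]. We do not improve these; our subject is the standard algorithm itself.

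Goemans and Williamson give an instance on which the random assignment has ratio tending to $1-1/e$, and note that the method of conditional probabilities solves this instance optimally. This suggests a question that, to our knowledge, has not been studied. How good is the standard algorithm, as opposed to the random experiment from which it is derived?

The corresponding question for the uniform random assignment has a long history. Chen, Friesen and Zheng [4] proved that its derandomization, Johnson's algorithm, has ratio $\frac23$ rather than $\frac12$, and Engebretsen [7] simplified the proof. Bar-Noy and Lampis [2] found a similar improvement for directed cuts. Costello, Shapira and Tetali [5] showed that a random order of the variables lifts Johnson's algorithm above $\frac23$, while Poloczek and Schnitger [10] showed that it stays below $\frac34$. We borrow two ideas from this work: adding up the inequalities that record the greedy choices, and exploiting the beginning of a random order.

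In this note we answer the question both for the worst order and for a random order. In the worst order, the ratio of the standard algorithm is $0.7069\ldots$. In random order it is $\frac34$, the integrality ratio of the relaxation. Both guarantees hold for every feasible solution of the relaxation, relative to the value of that solution, so an approximate solution may be used.

Section 2 describes the algorithm. Section 3 treats the worst order, and Section 4 a random order. In Section 5 we compute a good order deterministically. Section 6 discusses tightness and open questions.

## 2. The Standard Algorithm

For $y\in[0,1]^n$, define the *value* of a literal by $y(x_i)=y_i$ and $y(\bar x_i)=1-y_i$, and let

$$z_j=\min\Big(1,\sum_{\ell\in C_j}y(\ell)\Big),\qquad Z(y)=\sum_j w_jz_j .$$

The relaxation $(LP)$ of [8] maximizes $Z(y)$. Its optimum $Z^*_{LP}$ is at least the optimum $Z^*_{IP}$ of the MAX SAT instance.

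If each $x_i$ is independently true with probability $y_i$, then $C_j$ fails with probability $q_j=\prod_{\ell\in C_j}(1-y(\ell))$, and the expected weight is $\hat W=\sum_jw_j(1-q_j)$. Lemma 3.1 of [8] states that, for a clause with $k$ literals,

$$1-q_j\ge\big(1-(1-1/k)^k\big)z_j. \tag{1}$$

The method of conditional probabilities visits the variables in a given order. It tries both values of the current variable and keeps one with the larger expected weight, where the earlier variables are fixed and the later ones are still random. We write $W$ for the weight of the final assignment. The standard algorithm runs this method from an optimal $y$.

We need an explicit form of the decision. For $\ell\in C_j$, let $Q_j(\ell)$ be the product of $1-y(\ell')$ over the literals $\ell'$ of $C_j$ that come after $\ell$ in the order. Let

$$A(\ell)=\sum w_jQ_j(\ell),$$

where the sum is over the clauses that contain $\ell$ and are not yet satisfied when the variable of $\ell$ is reached. If at that moment $\ell$ is made true with probability $p$, the expected weight is a constant minus $(1-p)A(\ell)+pA(\bar\ell)$. Hence making $\ell$ true changes the expected weight by

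$$(1-y(\ell))\big(A(\ell)-A(\bar\ell)\big), \tag{2}$$

and the method makes true a literal $\ell$ with $A(\ell)\ge A(\bar\ell)$. We call the resulting change the *gain* of the variable. The gains are nonnegative and add up to $W-\hat W$. Ties may be broken in any way unless we say otherwise.

## 3. A Tight Analysis for the Worst Order

Define

$$\rho=\min_{0\le a\le1}\big(ae^a+e^{1-a}\big)=2.4122\ldots,\qquad \gamma=\frac{\rho}{1+\rho}=0.7069\ldots.$$

The minimum is attained at a point $a^*\approx0.35$. We shall use the bounds $2\le\rho\le\frac52$. The first follows from $ae^a\ge a$ and $e^{1-a}\ge2-a$, and the second from taking $a=\frac12$.

**Theorem 3.1.** *For every $y\in[0,1]^n$ and every order of the variables, $W\ge\gamma Z(y)$.*

**Theorem 3.2.** *For every $\delta>0$, there are an instance for which $(LP)$ has a unique optimal solution and an order of its variables such that the standard algorithm gives $W\le(\gamma+\delta)Z^*_{IP}$, however ties are broken.*

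To prove Theorem 3.1, we multiply the inequality $A(\ell)\ge A(\bar\ell)$ of each step by $e^{y(\bar\ell)}$, add these inequalities, and examine the sum clause by clause. The following lemma controls the terms that come from false literals.

**Lemma 3.3.** *Let $k\ge1$, let $p_1,\ldots,p_k\in[0,1]$ have sum $s$, and put*

$$U_k=\sum_{i=1}^ke^{p_i}\prod_{l=i+1}^k(1-p_l).$$

*Then (i) $U_k\ge e^{\min(s,3/4)}$, and (ii) $U_k\ge\rho\min(s,1)$.*

*Proof.* We use induction on $k$. For $k=1$, both claims follow from $U_1=e^s\ge es$. Let $k\ge2$ and $b=p_k$, so that $U_k=e^b+(1-b)U_{k-1}$.

Claim (i) is clear if $b\ge\frac34$. Otherwise let $a=\min(s,\frac34)-b\ge0$. By induction $U_{k-1}\ge e^a$, and so

$$e^{-a-b}U_k\ge e^{-a}+(1-b)e^{-b}\ge1-a+(1-b)^2\ge\tfrac14+b+(1-b)^2=1+(b-\tfrac12)^2\ge1 .$$

For (ii), let $a=\min(s,1)-b\ge0$. If $b\le\frac14$, then $e^b\ge1+b\ge5b\ge\rho b(1+a)$. Since $U_{k-1}\ge\rho a$ by induction,

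$$U_k\ge\rho b(1+a)+(1-b)\rho a=\rho(a+b).$$

If $b>\frac14$, then $a\le1-b<\frac34$, and (i) gives

$$U_k-\rho(a+b)\ge e^b+(1-b)e^a-\rho(a+b).$$

On $[0,1-b]$, the derivative of the right-hand side with respect to $a$ is at most $\frac34e^{3/4}-2<0$. Its minimum is therefore at $a=1-b$, where it equals $ae^a+e^{1-a}-\rho\ge0$. ∎

*Proof of Theorem 3.1.* If the method makes $\ell$ true, then

$$e^{1-y(\ell)}A(\ell)-e^{y(\bar\ell)}A(\bar\ell)\ge0,$$

because the two multipliers are equal. Summing over the variables gives an inequality $\sum_jw_jB_j\ge0$, where $B_j$ collects the terms of clause $C_j$. We claim that

$$B_j\le\begin{cases}1+\rho-\rho z_j&\text{if $C_j$ is satisfied at the end,}\\ -\rho z_j&\text{otherwise.}\end{cases} \tag{3}$$

This implies $(1+\rho)W-\rho Z(y)\ge0$, which is the theorem.

Let the literals of $C_j$ have values $p_1,\ldots,p_k$, listed in the order in which they are visited. If all of them become false, then $B_j=-U_k$, and (3) is Lemma 3.3(ii).

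Otherwise, suppose that the $h$th literal is the first to become true. Put $u=1-p_h$, $a=\sum_{i<h}p_i$ and $r=\sum_{i>h}p_i$. The clause takes part only in the steps of its first $h$ literals. With $U_0=0$, we thus have

$$B_j=\big(e^u-uU_{h-1}\big)\prod_{i>h}(1-p_i).$$

Let $\sigma=\min(a,u)$. We show that

$$e^u-uU_{h-1}\le e^{u-\sigma}. \tag{4}$$

This is obvious if $\sigma=0$. If $\sigma>0$, then $h\ge2$. The quantity $(e^\sigma-1)/\sigma$ is at most $e^\sigma$, and also at most $e-1<e^{3/4}$. By Lemma 3.3(i), and because $e^x/x$ decreases on $(0,1]$,

$$U_{h-1}\ge\frac{e^\sigma-1}{\sigma}=(1-e^{-\sigma})\frac{e^\sigma}{\sigma}\ge(1-e^{-\sigma})\frac{e^u}{u}.$$

This proves (4).

The product in $B_j$ lies between $0$ and $e^{-r}$, and $u-\sigma-r\le\max(0,u-a-r)=1-z_j$. Therefore

$$B_j\le e^{1-z_j}\le1+(e-1)(1-z_j)\le1+\rho(1-z_j),$$

as claimed. ∎

*Proof of Theorem 3.2.* Let $N$ be large, and put $m=\lfloor a^*N\rfloor$, $\lambda=N/(N-1)$ and $\varepsilon=N^{-2}$. The variables are $x_1,x_2,v_0,\ldots,v_N$, in this order. There are three *main* clauses:

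$$\begin{array}{ll}
x_1\vee x_2&\text{of weight }1,\\[2pt]
\bar x_1\vee v_1\vee\cdots\vee v_m&\text{of weight }w'=(1+\varepsilon)\frac mN\lambda^m,\\[2pt]
\bar x_2\vee v_{m+1}\vee\cdots\vee v_N\quad&\text{of weight }w''=(1+\varepsilon)\lambda^{N-m}.
\end{array}$$

To force the solution of $(LP)$, we add a light version of the example in [8, §3]. For each $i=0,\ldots,N$, it has the *auxiliary* clauses $\bigvee_{l\ne i}v_l$ and $\bar v_i$, each of weight $\varepsilon$.

Let $Y=\sum_iy(v_i)$. We have $\min(1,x)\le1+(x-1)/N$, with equality only at $x=1$. The auxiliary clauses therefore contribute

$$\varepsilon\Big(\sum_i\min\big(1,Y-y(v_i)\big)+N+1-Y\Big)\le\varepsilon(N+1)\Big(2-\frac1N\Big)$$

to $Z(y)$, with equality exactly when every $y(v_i)$ is $1/N$. Given these values, the three main clauses all have $z_j=1$ exactly when $y(x_1)=m/N$ and $y(x_2)=1-m/N$. This point is thus the unique optimum.

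In the first step, $A(x_1)=m/N$ and $A(\bar x_1)=(1+\varepsilon)m/N$, so $x_1$ becomes false. In the second step, $A(x_2)=1$ and $A(\bar x_2)=1+\varepsilon$, so $x_2$ becomes false. Hence $W\le w'+w''+2(N+1)\varepsilon$, and this bound tends to $\rho$ as $N\to\infty$. Making every variable true satisfies all the main clauses, whose total weight tends to $1+\rho$. ∎

## 4. A $\frac34$-Approximation Algorithm by Random Ordering

In the instance just constructed, it matters that $x_1$ and $x_2$ precede all of the many variables $v_i$. A random order makes this unlikely. In fact, it removes the whole difference between $\gamma$ and $\frac34$.

**Theorem 4.1.** *For every $y\in[0,1]^n$, if the variables are visited in uniformly random order, then $E[W]\ge\frac34Z(y)$. In particular, the standard algorithm in random order has expected weight at least $\frac34Z^*_{LP}$.*

We generate the order by giving the variables independent uniform *times* $t_i\in[0,1]$ and visiting them by increasing time. Call $x_i$, and each of its two literals, *early* if

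$$t_i<\tfrac14|1-2y_i| .$$

This threshold is the distance from $y_i$ to the probability $\frac14+\frac12y_i$ used in one of the algorithms of [8]. Here it appears only in the analysis. Call a literal *low* if its value is at most $\frac12$, and *high* otherwise.

The idea is to bound the gain of an early variable by what would have been gained from its *less* likely value. This credits the clauses that contain the low literal and charges those that contain the high one. Define

$$\Phi_j=1-q_j+q_j\,\mathbf 1[\text{the first literal of $C_j$ is low and early}]-\sum_{\substack{\ell\in C_j\\ \text{high and early}}}y(\ell)Q_j(\ell),$$

and $\Phi=\sum_jw_j\Phi_j$. Note that $\Phi$ depends on the times but not on the decisions of the method.

**Lemma 4.2.** *For every choice of distinct times, $W\ge\Phi$.*

*Proof.* An early variable has $y_i\ne\frac12$, so it has one low literal $\ell$ and one high literal $\bar\ell$. The method takes the better of the two choices. By (2), the gain is at least

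$$(1-y(\ell))A(\ell)-y(\bar\ell)A(\bar\ell).$$

A clause whose first literal is $\ell$ is not yet satisfied at this step, and it has $(1-y(\ell))Q_j(\ell)=q_j$. So $(1-y(\ell))A(\ell)$ is at least the sum of $w_jq_j$ over such clauses. Also, $A(\bar\ell)$ is at most the sum of $w_jQ_j(\bar\ell)$ over all clauses containing $\bar\ell$. The gains of the other variables are nonnegative. Adding all the gains to $\hat W$ proves the lemma. ∎

We next compute $E[\Phi_j]$. Let the literals of $C_j$, in any fixed enumeration, have values $p_1,\ldots,p_k$. Put

$$u_i=1-p_i,\qquad \tau_i=\tfrac14|1-2p_i|,\qquad q=\prod_iu_i,\qquad s=\sum_ip_i,$$

and let $L$ and $H$ be the index sets of the low and the high literals.

Literal $i$ is both first and early with probability $\int_0^{\tau_i}(1-t)^{k-1}dt=(1-(1-\tau_i)^k)/k$. Given that literal $i$ has time $t$, each other literal $l$ independently contributes to its product $Q_j$ a factor with mean $t+(1-t)u_l=u_l+tp_l$. Hence $E[\Phi_j]=1-q\theta-D$, where

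$$\theta=1-\frac1k\sum_{i\in L}\big(1-(1-\tau_i)^k\big),\qquad D=\sum_{i\in H}p_i\int_0^{\tau_i}\prod_{l\ne i}(u_l+tp_l)\,dt .$$

**Lemma 4.3.** *For all $k\ge1$ and all $p_1,\ldots,p_k\in[0,1]$,*

$$q\theta+D\le1-\tfrac34\min(1,s). \tag{5}$$

*Proof.* Note that $0\le\theta\le1$. Let $\sigma=\sum_{i\in L}p_i$, so that $\sum_{i\in L}4\tau_i=|L|-2\sigma\ge0$. The concave function $1-(1-\tau)^k$ lies above its chord on $[0,\frac14]$, and so

$$\theta\le1-\Big(1-\big(\tfrac34\big)^k\Big)\frac{|L|-2\sigma}{k}. \tag{6}$$

The coefficient $1-(\frac34)^k$ is at least $\frac9{16}$ for $k\ge3$, and at least $\frac23$ for $k\ge4$. For $i\in H$ we have $p_i\tau_i=c(u_i)$, where

$$c(u)=\tfrac14(1-u)(1-2u).$$

*Case 1: $H$ is empty.* Here $D=0$ and $\sigma=s\le k/2$. For $k\le2$, (5) follows from (1) and $\theta\le1$. For $k\ge3$, we combine (6) with $q\le(1-s/k)^k\le e^{-s}$ and obtain $q\theta\le g(s)$, where

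$$g(s)=\Big(1-\frac s3\Big)^3\cdot\frac{7+6s}{16}\quad\text{if }k=3,\qquad g(s)=e^{-s}\cdot\frac{1+s}{3}\quad\text{if }k\ge4 .$$

Both functions are nonincreasing on $[0,k/2]$. Their values at $s=1$ are $\frac{13}{54}$ and $\frac2{3e}$, both less than $\frac14$. This proves (5) for $s\ge1$.

For $s\le1$, bound the second factor of $g$ by its value at $1$. The resulting function is convex, is at most $1$ at $s=0$, and is at most $\frac14$ at $s=1$. It is therefore at most $1-\frac34s$.

*Case 2: $|H|\ge2$.* Here $s>1$. We bound $\theta$ and all factors indexed by $L$ by $1$. Since $u_l+tp_l\le(1+3u_l)/4$ for $t\le\frac14$,

$$q\theta+D\le\prod_{i\in H}u_i+\sum_{i\in H}c(u_i)\prod_{l\in H\setminus\{i\}}\frac{1+3u_l}{4}.$$

The right-hand side is convex in each $u_i$ separately, so its maximum over $[0,\frac12]^H$ is attained at a vertex. If all coordinates of the vertex are $\frac12$, the value is $2^{-|H|}\le\frac14$. If exactly $a\ge1$ of them are $0$, the value is at most $a4^{-a}\le\frac14$.

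*Case 3: $|H|=1$.* Let the high literal have value $1-u$, where $0\le u<\frac12$, and let $\tau=(1-2u)/4$. Then $s=1-u+\sigma$, and (5) becomes

$$q\theta+D\le\tfrac14+\tfrac34\max(0,u-\sigma). \tag{7}$$

If $k=1$, then $\sigma=0$, and the left-hand side is $u+c(u)\le u+\frac14(1-u)$, as required.

If $k=2$, then $\sigma\in[0,\frac12]$ is the value of the low literal. With $\eta=(1-2\sigma)/4$, the left-hand side of (7) is

$$R(\sigma)=u(1-\sigma)\Big(1-\eta+\frac{\eta^2}2\Big)+(1-u)\Big((1-\sigma)\tau+\frac{\sigma\tau^2}{2}\Big).$$

Using $1-2u=4\tau$ and $u(1-u)=\frac14-4\tau^2$, we find

$$R(u)=u(1-u)+(1-u)(4+u)\tau^2=\tfrac14-u(3+u)\tau^2\le\tfrac14 .$$

Moreover,

$$-R'(\sigma)=u\Big[1-\eta+\frac{\eta^2}{2}-\frac{(1-\sigma)(1-\eta)}{2}\Big]+(1-u)\Big(\tau-\frac{\tau^2}2\Big).$$

The bracket lies in $[0,1]$, so $0\le-R'(\sigma)\le u+\tau\le\frac34$. Together with $R(u)\le\frac14$, this gives (7).

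Finally, let $k\ge3$. Then $(|L|-2\sigma)/k=1-(1+2\sigma)/k\ge\frac23(1-\sigma)$, and (6) gives $\theta\le(5+3\sigma)/8$. Thus $q\theta\le u\varphi(\sigma)$, where $\varphi(x)=e^{-x}(5+3x)/8$. The function $\varphi$ decreases for $x\ge0$. On $[0,\frac12]$ it satisfies $\varphi(x)\le(3-2x)/4$, because

$$(6-4x)e^x-(5+3x)\ge(6-4x)\Big(1+x+\frac{x^2}{2}\Big)-(5+3x)=1-x-x^2-2x^3\ge0 .$$

Take $x=\min(\sigma,u)$. Since $\varphi(\sigma)\le\varphi(x)$ and $D\le c(u)$,

$$q\theta+D\le\frac{u(3-2x)}4+c(u)=\frac14+\frac u2(u-x).$$

As $u-x=\max(0,u-\sigma)$, this implies (7). ∎

*Proof of Theorem 4.1.* Lemma 4.3 says that $E[\Phi_j]\ge\frac34z_j$ for every clause. By Lemma 4.2, $E[W]\ge E[\Phi]\ge\frac34Z(y)$. ∎

## 5. Choosing the Order Deterministically

Since $\Phi$ does not depend on the truth values chosen, a good order can be selected before any variable is fixed. We do so by a second application of the method of conditional probabilities.

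**Theorem 5.1.** *Given an instance with rational weights and a rational $y\in[0,1]^n$, one can compute in deterministic polynomial time an order for which $W\ge\frac34Z(y)$, however ties are broken.*

*Proof.* The thresholds $\frac14|1-2y_i|$ cut $[0,1]$ into at most $n+1$ intervals. The value of $\Phi$ is determined by the interval containing each time and by the order of the times within each interval.

We first choose an interval for each variable in turn. Then, within each interval, we choose which variable comes first, which comes second, and so on. Each time we take an option that maximizes the conditional expectation of $\Phi$. There are at most $2n$ choices, each with at most $n+1$ options. At the end, $\Phi$ is at least its initial expectation, which is at least $\frac34Z(y)$, and Lemma 4.2 applies.

It remains to compute the conditional expectations. At every stage we may regard the times as independent, each uniform on an interval with rational endpoints. This is clear in the first phase. In the second phase, cut each interval into $n+1$ equal pieces. Give the $r$th variable already placed in that interval the $r$th piece, and let its unplaced variables share the last piece. This yields the correct conditional distribution of $\Phi$.

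Now $\Phi_j$ is a constant plus one term for each literal of $C_j$. Given that this literal has time $t$ and is early, the expectation of its term is a constant times a product of at most $n$ piecewise linear functions of $t$. These products can be integrated exactly in polynomial time. ∎

## 6. Concluding Remarks

The constant $\frac34$ in Theorems 4.1 and 5.1 cannot be increased. As observed in [8], the four clauses of length two on two variables, with unit weights, have $Z^*_{LP}=4$ and $Z^*_{IP}=3$.

If ties are broken by fair coins, Theorem 4.1 is tight even relative to $Z^*_{IP}$. This is essentially the result of [5] on greedy cuts, and we include a short argument. Take a $d$-regular graph on $n$ vertices with girth greater than $2r$. For each edge $\{a,b\}$, include the clauses $x_a\vee\bar x_b$ and $\bar x_a\vee x_b$ with unit weight. Then $Z^*_{IP}=nd$, and $y=(\frac12,\ldots,\frac12)$ is optimal for $(LP)$. Started from this $y$, the method gives each vertex the majority value of its earlier neighbors. The weight $W$ is $nd/2$ plus the number of edges whose ends agree.

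Fix a vertex. With probability at least $1-d^r/r!$, no path of $r$ edges with decreasing times starts there. Condition on times for which this holds. By the girth assumption, the values of the earlier neighbors depend on disjoint sets of coins. By symmetry they are independent fair bits. If there are $m$ of them, the majority has expected size at most $(m+\sqrt d)/2$. Summing over the vertices, we get

$$\frac{E[W]}{Z^*_{IP}}\le\frac34+\frac1{2\sqrt d}+\frac{d^r}{r!},$$

and the right-hand side tends to $\frac34$ when first $r$ and then $d$ tend to infinity.

We have followed [8] in trying both values of every variable, even when $y_i\in\{0,1\}$. The guarantees also hold if such variables simply keep their values. To see this, substitute those values and apply the theorems to the remaining instance.

Two questions remain. The instances of Theorem 3.2 use long clauses, and we do not know the worst-order ratio when clauses have at most $k$ literals, for fixed $k\ge3$. It would also be interesting to know for which other relaxations the method of conditional probabilities, in random order, attains the integrality ratio although independent rounding does not. MAX SAT with variables over a larger domain is a natural first case.
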